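# Sampled convex programs: expected violation from linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore and Campi showed that the solution of a convex program with $n$ variables and $N$ independent, identically distributed constraints violates a fresh constraint with probability at most $n/(N+1)$. Their assumptions are that the constraints have a common feasible point, that the sampled program has a unique solution, and that violation is a measurable event. The usual proofs solve an auxiliary program with $N+1$ constraints and count its support constraints, most quickly by the theorem of Helly or that of Radon.

In this paper, we prove the same bound, under the same assumptions, without the auxiliary program, support constraints, or an appeal to either theorem. With the origin at any common feasible point, the leave-one-out solutions that violate their omitted constraint are linearly independent, so there are at most $n$ of them. Checking this takes one paragraph, based on Radon's device of splitting a linear relation by sign. Changing its last line covers convex costs and convex tie-break rules.

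## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ be convex, and let $f(x,\delta)$ be a real function, convex in $x\in\mathcal X$ for every value of a parameter $\delta\in\Delta$. The scenario approach replaces the family of constraints $f(x,\delta)\le 0$, $\delta\in\Delta$, by $N\ge1$ randomly drawn members, which gives the sampled convex program

$$
\mathrm{SCP}_N:\quad \min_{x\in\mathcal X}\ c^Tx\quad\text{subject to}\quad f(x,\delta^{(i)})\le 0,\quad i=1,\dots,N. \tag{1}
$$

The main theorem of Calafiore and Campi [4, Theorem 1] bounds by $n/(N+1)$ the expected probability of the constraints violated by the solution of (1). It assumes that this solution is unique and that the whole family of constraints is feasible. Our subject is the proof of that theorem.

### 1.1. Existing proofs

The direct proofs known to us have three steps.

1. Draw $N+1$ constraints and omit each in turn. By symmetry, it suffices to count the resulting solutions that violate their omitted constraint.
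2. Introduce the optimum $x^*$ of the program with all $N+1$ constraints. Show that each violated constraint is a *support constraint*, that is, one whose removal improves on $x^*$.
3. Prove that a feasible convex program has at most $n$ support constraints.

Step 1 is classical. It underlies Efron's identity [9], Clarkson's algorithm [7] and the sampling lemma of Gärtner and Welzl [10]. For the resulting identity in scenario optimization, see [1] and, recently, [3].

The difficulty lies in Step 3. In [4], it is handled by a lemma on bundles of hyperplanes and a descent through flats of decreasing dimension. Two shorter routes are known. The first applies Helly's theorem to the constraints together with the set $\{x:c^Tx<c^Tx^*\}$. It goes back to Levin [11]; see also [2, 5] and [8, Section 6.5.1]. The second applies Radon's theorem [12] to $x^*$ and the leave-one-out solutions, or to suitable images of these points. It is used by Schildbach, Fagiano and Morari [13, Lemma 3.8] and by Zhang et al. [14, Appendix A], and it is the closest earlier work to ours.

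The bound can also be obtained by integrating the sharp tail estimate of Campi and Garatti [6], whose proof itself relies on Step 3.

### 1.2. A direct route: linear independence

We keep Step 1 and replace Steps 2 and 3 by one observation:

> *Seen from any point that satisfies all the constraints, the leave-one-out solutions that violate their omitted constraint are linearly independent.*

A linear relation would make some average of these solutions satisfy every constraint. That average would then cost strictly more than each of the points being averaged, which is impossible.

Separating the positive and negative terms of a relation is Radon's idea [12], and we claim no novelty for it. The simplification comes from comparing the average with the leave-one-out solutions themselves, rather than with $x^*$. The optimum $x^*$ then has no role, and everything built on it can be deleted.

Section 2 states the theorem and Section 3 gives its complete proof. Section 4 treats tie-break rules, convex costs and programs without a solution. Section 5 recovers Helly's theorem from the bound, and Section 6 concludes.

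## 2. The bound on the expected violation

Let $P$ be a probability on $\Delta$, and let the samples in (1) be independent with law $P$.

**Definition 1 (Violation probability).** For $x\in\mathcal X$, put $V(x)=P\{\delta: f(x,\delta)>0\}$, this set being assumed measurable.

We work under the hypotheses used in [4].

* **(A1)** Some $x_0\in\mathcal X$ satisfies $f(x_0,\delta)\le0$ for all $\delta\in\Delta$.
* **(A2)** With probability one, $\mathrm{SCP}_N$ has exactly one optimal solution, denoted by $\hat x_N$.
* **(A3)** The event $\{f(\hat x_N,\delta)>0\}$ is measurable in $\Delta^N\times\Delta$.

Here (A1) is the standing assumption $\mathcal X\cap\Omega\neq\emptyset$ of [4]. Condition (A3) spells out the measurability used in [4, Section 3.2], where the indicator of this event is integrated.

**Theorem 1 (Calafiore and Campi).** *Under* (A1)–(A3),

$$
E_{P^N}[V(\hat x_N)]\le\frac{n}{N+1}. \tag{2}
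$$

The sample size of [4, Corollary 1] follows in the usual way.

**Corollary 1.** *Assume* (A1)–(A3), *let $\epsilon,\beta\in(0,1]$, and let $N\ge n/(\epsilon\beta)-1$. Then $V(\hat x_N)\le\epsilon$ with probability at least $1-\beta$.*

*Proof.* Markov's inequality and (2) give $P^N\{V(\hat x_N)>\epsilon\}\le n/(\epsilon(N+1))\le\beta$. ∎

### 2.1. Discussion of the proof

*2.1.1. What is used.* Besides the definition of convexity, the proof needs Fubini's theorem and the fact that $\mathbb R^n$ contains at most $n$ linearly independent vectors. It uses no closedness, compactness, interior point or nondegeneracy. The law $P$ may have atoms.

*2.1.2. What is saved.* The Helly route is short only when Helly's theorem is quoted. Written out in the standard way, it passes from a linear relation to Radon's theorem, then to Helly's theorem, then to the count of support constraints, and then to the count of violations. The Radon route skips one of these links. Both need the optimum of the $(N+1)$-constraint program, whose existence must be assumed or proved. Lemma 1 below passes from the linear relation straight to the count of violations, and the only optima it uses are those supplied by (A2).

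## 3. A preliminary lemma and proof of Theorem 1

### 3.1. The lemma

**Lemma 1.** *Let $C_1,\dots,C_{N+1}\subseteq\mathbb R^n$ be convex sets containing the origin. Suppose that, for each $k$, the cost $c^Tx$ has a unique minimizer $x_k$ on $\bigcap_{j\ne k}C_j$. Then the family of those $x_k$ with $x_k\notin C_k$ is linearly independent.*

*Proof.* Suppose there is a nontrivial linear relation among them. Move its negative terms to the other side and divide by the larger of the two coefficient sums. This gives

$$
y:=\sum_{i\in I}a_ix_i=\sum_{j\in J}b_jx_j,\qquad \sum_{i\in I}a_i=1\ge\sum_{j\in J}b_j, \tag{3}
$$

with positive coefficients and disjoint index sets $I,J$, where $J$ may be empty. Any index $k$ is absent from one of the two expressions for $y$. That expression is a convex combination of the origin and of points $x_l$ with $l\neq k$, all of which lie in $C_k$. Hence $y\in C_k$ for every $k$. For $i\in I$, the point $y$ is therefore feasible for the program solved by $x_i$, and $y\ne x_i$ because $x_i\notin C_i$. By uniqueness, $c^Tx_i<c^Ty$. Averaging with the weights $a_i$ gives $c^Ty<c^Ty$, a contradiction. ∎

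### 3.2. Proof of Theorem 1

Translate coordinates so that $x_0=0$; this changes the cost only by a constant. Draw $N+1$ independent samples and put $C_k=\{x\in\mathcal X:f(x,\delta^{(k)})\le0\}$. Let $x_k$ be the solution computed from all samples but the $k$-th. By (A2), almost surely all the $x_k$ exist and are unique.

The $N$ samples defining $x_k$ have law $P^N$ and are independent of $\delta^{(k)}$. By Fubini's theorem, each event $\{x_k\notin C_k\}$ thus has probability $E_{P^N}[V(\hat x_N)]$. Summing over $k$,

$$
(N+1)\,E_{P^N}[V(\hat x_N)]=E_{P^{N+1}}\big[\#\{k:x_k\notin C_k\}\big]. \tag{4}
$$

By Lemma 1, the count on the right is at most $n$. ∎

## 4. Extensions

The proof of Theorem 1 is now complete. This section applies the same argument to the variants considered in [4, Section 4].

### 4.1. Tie-break rules and convex costs

Let $s,t_1,\dots,t_p$ be real convex functions on $\mathcal X$, with $p\ge0$. We minimize the cost $s$ and break ties by minimizing $t_1$, then $t_2$, and so on. Equivalently, we minimize $\Phi=(s,t_1,\dots,t_p)$ in the lexicographic order, in which $u\prec v$ means that $v\neq u$ and the first nonzero entry of $v-u$ is positive. Throughout Section 4, a *solution* means a lexicographic minimizer of $\Phi$.

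**Theorem 2.** *If* (A1)–(A3) *hold with this meaning of solution, then so does* (2).

*Proof.* Only the last line of the proof of Lemma 1 changes. Uniqueness now gives $\Phi(x_i)\prec\Phi(y)$ for all $i\in I$. Consider the first coordinate in which some difference $\Phi(y)-\Phi(x_i)$ is nonzero. In that coordinate all the differences are nonnegative and one is positive. Hence $\Phi(y)-\sum_{i\in I} a_i\Phi(x_i)$ has a positive entry, contrary to the convexity of the components of $\Phi$. ∎

This contains both [4, Theorem 3] and the result of [4, Section 4.3].

### 4.2. Programs that may have no solution

In this variant alone we use the program with $N+1$ constraints.

**Theorem 3.** *Assume* (A1). *Let $G\subseteq\Delta^N$ be the set on which $\mathrm{SCP}_N$ has a solution. Suppose that the solution is unique on $G$, and that $G$ and the violation event in $G\times\Delta$ are measurable. Suppose also that a solvable $\mathrm{SCP}_N$ remains solvable when any one constraint of the family is added. Then*

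$$
\int_G V(\hat x_N)\,dP^N\le\frac n{N+1}\,P^N(G). \tag{5}
$$

*Proof.* Since $V\le1$, we may assume $n\le N+1$. Among the $N+1$ leave-one-out programs, let $u$ have no solution, and let $v$ have a solution that violates the omitted constraint. We claim that

$$
v\le n\Big(1-\frac u{N+1}\Big). \tag{6}
$$

If $u=N+1$, both sides vanish. Otherwise the program with all $N+1$ constraints has a solution $x^*$. For each unsolvable program $k$, choose a point $x_k$ feasible for it with $\Phi(x_k)\prec\Phi(x^*)$. This is possible because $x^*$ is feasible for that program but does not solve it.

The independence argument of Lemma 1 and Theorem 2 uses only two properties of each $x_k$: it lies in $C_j$ for $j\ne k$, and it is strictly better than every point of $\bigcap_jC_j$. The $u$ chosen points and the $v$ violating solutions all have these properties. Hence $v\le n-u$, which implies (6). Taking expectations in (6), as in Section 3.2, gives (5). ∎

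Inequality (5) is that of [4, Theorem 4], whose proof also uses the persistence of solvability. We list it as a hypothesis because it cannot be dropped when ties are allowed. For example, minimize $\xi_2$ over $\{\xi\in\mathbb R^2:\xi_2\ge0\}$ with tie-break $\|\xi\|^2$. Let the random constraint be vacuous or $\xi_2\ge e^{\xi_1}$, each with probability $1/2$. A solution exists only if all sampled constraints are vacuous, and then $V(\hat x_N)=1/2$. So (5) fails for $N\ge4$.

## 5. An application: Helly's theorem

One may ask whether the geometric step could be avoided altogether. The following example shows that (2), together with the symmetry identity (4), implies Helly's theorem. Any proof of Theorem 1 therefore also yields a proof of that theorem.

Let $K_1,\dots,K_m\subseteq\mathbb R^d$, $m\ge2$, be convex sets with no common point, and suppose that there are points $p_j\in\bigcap_{i\ne j}K_i$ for all $j$. Helly's theorem is the assertion that $m\le d+1$.

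Replacing $K_j$ by the convex hull of $\{p_i:i\ne j\}$, we may assume that the sets are compact. Then $r=\min_z\max_j\operatorname{dist}(z,K_j)$ is positive. Choose $\eta>0$ such that $\gamma_j:=\eta(\|p_j\|^2+1)<r$ for all $j$. Take the variable $x=(z,\gamma)\in\mathbb R^{d+1}$, the cost $\gamma$, a parameter $\delta=(j,\theta)$ uniform on $\{1,\dots,m\}\times[0,1]$, and

$$
f(x,\delta)=\operatorname{dist}(z,K_j)+\eta(\|z\|^2+\theta)-\gamma .
$$

Condition (A1) holds with $z=0$ and $\gamma$ large. Each sampled program minimizes a maximum of strongly convex functions of $z$. Its solution is unique and continuous in the $\theta$'s, so (A2) and (A3) hold.

Call $j$ the *type* of a sample. With probability tending to one as $N\to\infty$, all types occur among $N+1$ samples and the $\theta$'s are distinct. In that event, fix $j$ and let $k$ be the sample of type $j$ with the largest $\theta$.

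Suppose that $x_k\in C_k$. Then $x_k$ satisfies constraints of every type, so its cost is at least $r$. It also satisfies the remaining constraints of type $j$ strictly. The point $(p_j,\gamma_j)$ costs less than $r$ and satisfies all constraints of the other types. A small step from $x_k$ towards this point stays feasible for the $k$-th program and lowers the cost, a contradiction.

Thus each type contributes an index to the count in (4). Letting $N\to\infty$ and applying (2) gives $m\le d+1$.

Taking for the $K_j$ the facets of a $d$-simplex, so that $m=d+1=n$, also shows that the numerator $n$ in (2) cannot be replaced by a smaller constant.

## 6. Conclusions

For a feasible family of convex constraints with unique sampled solutions, the bound $n/(N+1)$ rests on two facts. The $N+1$ leave-one-out solutions are equally likely to violate their omitted constraint, which gives the denominator. Those that do are linearly independent when seen from a feasible point, which gives the numerator. The argument concerns the expectation and its Markov corollary; it does not reprove the sharper tail bound of [6].
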